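# d-Separation in nonlinear networks of stationary processes with digital feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a linear network of stationary processes, d-separation predicts the sparsity of Wiener filters even when the graph has loops. In nonlinear networks the criterion can fail. We study networks in which every loop is linear or passes through a finite-alphabet ("digital") signal. The links are otherwise arbitrary measurable time-invariant maps, and they may be non-causal, delay-free or noise-free. We assume well-posedness: in every ancestral subnetwork the stationary solution is unique in law, and each solution is determined by the noise and the digital past. We prove that d-separation then implies conditional independence of entire trajectories, provided that the zero-entropy parts of the independent noises are disjoint in the sense of Furstenberg. This holds, for example, if all the noises but one are purely non-deterministic. In causally well-posed networks the conclusion also holds for past trajectories. For jointly ergodic noises the disjointness condition is exact: whenever it fails, these noises drive a causally well-posed network that violates d-separation.

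**Keywords:** Graphical models, d-Separation, nonlinear feedback, entropy rate, disjointness

## 1. INTRODUCTION

Engineered networks combine linear dynamics with quantizers, relays and finite-state controllers, usually in feedback. When such a network is observed in steady state, one would like to read from its graph which measurements are irrelevant for estimating a given signal. For finitely many random variables on an acyclic graph, this is done by d-separation (Pearl, 1988). Materassi and Salapaka (2014, 2020) showed that the same test applies to causal and non-causal Wiener filters in linear networks with loops. They also pointed out two obstacles to a probabilistic treatment: the loops, and the infinitely many random variables in each node.

Loops among finitely many variables are well studied. There, d-separation is valid for linear Gaussian equations and can fail for nonlinear ones (Spirtes, 1995; Koster, 1999). It is valid for discrete variables if all ancestral subsystems are uniquely solvable (Pearl and Dechter, 1996; Neal, 2000; Forré and Mooij, 2017). More conservative criteria cover other models (Forré and Mooij, 2017; Ferradini et al., 2025). The discrete theorem does not apply to binary *processes*, whose trajectories form a continuum. Its literal extension to them is false (Section 5.2).

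For nonlinear processes, the available d-separation results rely on the order of time. They concern models with an initial time and no instantaneous cycles (Niemiro, 2024), or additive-noise diffusions on a bounded interval (Boeken and Mooij, 2026). For stationary series, Eichler (2012) obtains a global Markov property for Granger causality graphs under a separability hypothesis on infinite pasts, which he derives from positive densities and conditional mixing.

This article treats the two obstacles together, for well-posed networks in which every nonlinear loop contains a digital signal. That signal need not be observed, and no densities, continuity or delays are assumed. The only obstruction to d-separation turns out to lie in the deterministic parts of the noises. If these parts are disjoint, d-separation implies conditional independence of trajectories (Theorem 7) and, under causal well-posedness, of pasts (Theorem 8). For jointly ergodic noises, disjointness is also necessary for either conclusion to hold throughout the class (Theorem 9).

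The proofs use several known ideas. We view the observed signals as a public discussion between two parties, as in Maurer (1993). We then glue two conditionally independent copies of the network. This is the copy method of Zhang and Yeung (1998), which Kaced et al. (2018) combined with a uniqueness condition for discrete variables. Finally, we pass from a vanishing information rate to independence, following Berg (1969). The new ingredients are a conservation law for networks with analog and digital signals, its one-sided version, and the construction for the converse.

### NOTATION

- $x_A$: the processes $(x_j)_{j\in A}$, indexed by $t\in\mathbb Z$
- $a(\le t)$, $a(<t)$, $a(s..t)$: portions of a trajectory
- $a\perp b\mid c$: conditional independence
- $H$: Shannon entropy
- $\mathcal F$, $\mathcal F^+$: real-rational transfer functions without poles on the unit circle, and the causal ones among them

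A process also stands for the σ-field generated by its whole trajectory, and commas join σ-fields. We compare σ-fields modulo null sets.

## 2. INTRODUCTORY CONCEPTS AND DEFINITIONS

Section 2.1 recalls d-separation, Section 2.2 defines the models, and Section 2.3 collects the ergodic theory that will be needed.

### 2.1 d-Separation on directed graphs

Let $G=(V,E)$ be a finite directed graph whose edges join distinct nodes. We write $pa(\cdot)$ for parents and $an(\cdot)$ for ancestors, each node being its own ancestor. A set $V'$ is *ancestral* if $an(V')=V'$.

**Definition 1.** Let $X,Y,Z\subseteq V$ be disjoint. We say that $Z$ *d-separates* $X$ and $Y$, and write $\mathcal I_G(X,Z,Y)$, if every path between $X$ and $Y$ has a non-collider in $Z$ or a collider outside $an(Z)$.

**Proposition 1.** *If $\mathcal I_G(X,Z,Y)$, then $an(X\cup Y\cup Z)$ can be partitioned into sets $A\supseteq X$ and $B\supseteq Y$ such that every edge between $A$ and $B$ starts in $Z$.*

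**Proof.** By Lemmas 5–7 of Materassi and Salapaka (2014), this ancestral set splits into $X'\supseteq X$, $Y'\supseteq Y$ and $Z$, where $X'$ and $Y'$ are joined by no edge and have no common child in $Z$. Let $A$ consist of $X'$ and its children in $Z$, and let $B$ be the rest. □

### 2.2 Generative class of models: Hybrid Dynamic Graphs

All trajectories are sequences in Euclidean spaces with subexponential growth as $|t|\to\infty$, so that $\mathcal F$ acts on them. All maps between trajectories are Borel and commute with the time shift.

**Definition 2.** A *Hybrid Dynamic Graph* (HDG) consists of a graph $G$, mutually independent stationary noises $(e_j)_{j\in V}$, a set $D\subseteq V$ of *digital* nodes, and one equation for each node.

A digital node takes values in a finite alphabet and obeys

$$x_j=f_j(x_j,x_{pa(j)},e_j).$$

The strongly connected components of the restriction of $G$ to $V\setminus D$ are called *blocks*. A node $j$ in a block $S$ obeys

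$$x_j=\sum_{i\in S}T_{ji}(z)x_i+f_j(x_{pa(j)\setminus S},e_j).$$

Here $T_{ji}\in\mathcal F$ vanishes unless $i\to j$, and $(\mathrm{Id}-T_{JJ})^{-1}$ has entries in $\mathcal F$ for every $J\subseteq S$.

The maps $f_j$ are arbitrary and noises may be constant. If every loop meets $D$, all blocks are single nodes and no linearity is imposed.

For an ancestral set $V'$, a *solution* is a deterministic pair of trajectories $(x_{V'},e_{V'})$ satisfying the equations of $V'$.

**Definition 3.** An HDG is *well-posed* if the following hold for every ancestral set.

- **(W1)** Exactly one stationary law is concentrated on solutions and has the prescribed noise marginal.
- **(W2)** Two solutions coincide if they have the same noise trajectory and their digital signals agree at all negative times.

The law in (W1) is denoted by $P$. Both conditions hold if every ancestral set has exactly one solution for each noise trajectory.

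**Definition 4.** A well-posed HDG is *causally well-posed* if all $f_j$, $T_{ji}$ and $(\mathrm{Id}-T_{JJ})^{-1}$ are causal and the following holds for every ancestral set.

- **(W3)** Two solutions of the equations on $t\le0$ that have the same noise and agree for $t<0$ also agree at $t=0$.

Condition (W3) only concerns algebraic loops. In the causal setting it implies (W2), because the signals outside $D$ are causal functions of the noise and the digital signals.

An injective Borel map has a Borel inverse on its image (the Lusin–Souslin theorem). Hence the determinations in (W2) and (W3) are given by Borel functions, under any law concentrated on solutions.

**Definition 5.** We write $\mathcal I_P(X,Z,Y)$ if $x_X\perp x_Y\mid x_Z$. We write $\mathcal I_{P^+}(X,Z,Y)$ if $x_X(\le t)\perp x_Y(\le t)\mid x_Z(\le t)$ for all $t$.

These relations imply that the optimal nonlinear smoother and filter, respectively, of $x_X$ can discard $x_Y$ once $x_Z$ is measured. By martingale convergence, $\mathcal I_{P^+}$ implies $\mathcal I_P$.

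### 2.3 Information rates and deterministic parts

A *finite factor* of a stationary process $a$ is a finite-valued process obtained from $a$ by a time-invariant map. If $\alpha$ is finite-valued and jointly stationary with $c$, its entropy rate given $c$ is

$$h(\alpha\mid c)=\lim_n\tfrac1nH(\alpha(1..n)\mid c)=H(\alpha(0)\mid\alpha(<0),c)=H(\alpha(0)\mid\alpha(>0),c).$$

It satisfies $h(\alpha,\beta\mid c)=h(\alpha\mid c)+h(\beta\mid\alpha,c)$.

**Definition 6** (cf. Pinsker, 1964). For σ-fields and for jointly stationary processes, respectively, set

$$I(a;b\mid c)=\sup_\alpha\,[H(\alpha\mid c)-H(\alpha\mid b,c)],\qquad 
\bar I(a;b\mid c)=\sup_\alpha\,[h(\alpha\mid c)-h(\alpha\mid b,c)].$$

The first supremum is over finite-valued $a$-measurable random variables. The second is over finite factors of $a$.

**Definition 7.** The *deterministic part* $\Pi(a)$, or Pinsker factor, is the σ-field generated by the finite factors of $a$ with zero entropy rate. The process $a$ is *purely non-deterministic* if its remote past $\bigcap_t\sigma(a(\le t))$ is trivial.

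**Definition 8.** Two stationary processes, or shift-invariant σ-fields, are *disjoint* if they are independent in every stationary coupling (Furstenberg, 1967). The noises satisfy **condition (D)** if $\Pi(e_A)$ and $\Pi(e_B)$ are disjoint whenever $A\cap B=\emptyset$.

We use four classical facts. The last three are needed only for Theorem 9.

- **(E1)** Every finite factor of $\Pi(a)$ has zero entropy rate. The remote past of $a$ contains $\Pi(a)$, with equality if $a$ is finite-valued (Rokhlin, 1967).
- **(E2)** If $a$ is ergodic, a single finite factor generates $\Pi(a)$ (Krieger, 1970).
- **(E3)** An ergodic process $w$ has a largest distal factor $\mathcal D(w)$, and two copies of $w$ that are conditionally independent over $\mathcal D(w)$ form an ergodic pair. If $a$ is a factor of $w$, then $\mathbf E[f\mid\mathcal D(w)]=\mathbf E[f\mid\mathcal D(a)]$ for bounded $a$-measurable $f$. The latter is the relative disjointness of distal and weakly mixing extensions (Furstenberg, 1977; Glasner, 2003).
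- **(E4)** If $a$ and $b$ are independent and jointly ergodic, then $\mathcal D(a)$ is disjoint from $b$ (Berg, 1971; Moreira et al., 2020).

## 3. PRELIMINARY RESULTS

This section contains five lemmas. The first three are essentially classical, and we prove them in the form required.

**Lemma 2.** *Both $I$ and $\bar I$ are nonnegative and symmetric in $a,b$. They vanish if $a\perp b\mid c$, and depend on $b$ only through $\sigma(b,c)$. Both obey the chain rule*

$$I(a;b,b'\mid c)=I(a;b\mid c)+I(a;b'\mid b,c).$$

*For finite-valued $a$, the suprema are attained at $\alpha=a$. Moreover, $I(a;b\mid c)=0$ implies $a\perp b\mid c$. If $a_k\uparrow a$ and $c_k\uparrow c$, then*

$$I(a;b\mid c)\le\liminf_k I(a_k;b\mid c_k).\tag{1}$$

**Proof.** The chain rule for $h$ and martingale convergence give

$$h(\alpha\mid c)-h(\alpha\mid b,c)=\sup_\beta\,[h(\beta\mid c)-h(\beta\mid\alpha,c)],$$

where $\beta$ ranges over the finite factors of $b$. This proves symmetry. It also shows that the bracket in Definition 6 increases when $\alpha$ is refined. The chain rule holds for each bracket, so it passes to the directed supremum. The same argument applies to $H$.

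For (1), fix a finite-valued $b$-measurable $\beta$. The quantity $H(\beta\mid c_k)-H(\beta\mid a_k,c_k)$ is at most $I(a_k;b\mid c_k)$ and converges to $H(\beta\mid c)-H(\beta\mid a,c)$. The other assertions follow directly from the definitions. □

**Lemma 3.** *Let $a,b,\zeta$ be jointly stationary.*

1. *If $\bar I(a;b)=0$, then $a\perp b\mid\Pi(a)$.*
2. *If $\bar I(a;b)=0$ and $\Pi(a),\Pi(b)$ are independent, then $a,b$ are independent.*
3. *If $a,b$ are independent and $\zeta$ is finite-valued with $h(\zeta)=0$, then $\zeta\perp(a,b)\mid\Pi(a),\Pi(b)$. In particular, $\Pi(a,b)=\Pi(a)\vee\Pi(b)$.*

**Proof.** (1) Put $c=(b,\Pi(a))$. By (E1) and the chain rule, $\bar I(a;c)=0$. Thus every finite factor $\alpha$ of $a$ has $I(\alpha(1..n);c)=o(n)$. For each $p\ge1$,

$$I(\alpha(p),\alpha(2p),\dots,\alpha(np);c)\ge n\,[H(\alpha(0)\mid\alpha(\le-p))-H(\alpha(0)\mid c)],$$

so the bracket is nonpositive. Let $p\to\infty$. The remote past of $\alpha$ lies in $\Pi(a)$, and hence $H(\alpha(0)\mid\Pi(a))\le H(\alpha(0)\mid c)$. Since $\alpha(0)$ is an arbitrary finite-valued function of $a$, the claim follows.

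(2) Apply (1) in both directions. For bounded $f(a)$ and $g(b)$ this gives

$$\mathbf E[fg]=\mathbf E\big[\mathbf E[f\mid\Pi(a)]\,\mathbf E[g\mid\Pi(b)]\big]=\mathbf E[f]\,\mathbf E[g].$$

(3) We have $\bar I(a;b,\zeta)\le\bar I(a;b)+h(\zeta)=0$. By (1), $\zeta\perp a\mid\Pi(a),b$. Symmetrically, $b\perp(a,\zeta)\mid\Pi(b)$, which gives $\zeta\perp b\mid\Pi(a),\Pi(b)$. Together these prove the claim. □

By (E1) and Lemma 3(3), condition (D) holds if all the noises but at most one are purely non-deterministic. The exceptional noise can be, for instance, a common clock.

**Lemma 4.** *Let $\mu$ be finite-valued and stationary. Let $(\mathcal G_t)$ be a filtration that is carried from $t$ to $t+1$ by the shift. Then*

$$H(\mu(1)\mid\mu(\le0),\mathcal G_1)-I(\mu(\le0);\mathcal G_1\mid\mathcal G_0)=h(\mu\mid\mathcal G_\infty),$$

*and all three terms are finite.*

**Proof.** Let $s_n=H(\mu(1-n..0)\mid\mathcal G_0)$. Stationarity gives $s_{n+1}=H(\mu(1-n..1)\mid\mathcal G_1)$. Therefore

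$$s_{n+1}-s_n=H(\mu(1)\mid\mu(1-n..0),\mathcal G_1)-I(\mu(1-n..0);\mathcal G_1\mid\mathcal G_0).$$

Splitting off the earliest sample instead gives $s_{n+1}-s_n=H(\mu(0)\mid\mu(1..n),\mathcal G_n)$. Let $n\to\infty$. The entropies converge by martingale convergence, and the information converges by monotonicity and (1). □

For the next two lemmas, fix a well-posed HDG with $\mathcal I_G(X,Z,Y)$ and restrict it to $V'=an(X\cup Y\cup Z)$. Take $A,B$ from Proposition 1. The equations of $A$ involve only $(x_{A\cup Z},e_A)$, and those of $B$ involve only $(x_{B\cup Z},e_B)$. Put

$$d_A=x_{A\cap D},\qquad d_B=x_{B\cap D},\qquad U=(e_A,d_A),\qquad W=(e_B,d_B).$$

Once each side is given its own digital signals, $x_Z$ is equivalent to a finite exchange of messages.

**Lemma 5.** *There are processes $m=(m_1,\dots,m_N)$, each owned by $A$ or by $B$, such that on solutions:*

1. *$m$ and $x_Z$ are functions of each other;*
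2. *$m_r$ is a function of $(U,m_{<r})$ if $A$ owns it, and of $(W,m_{<r})$ if $B$ owns it;*
3. *$x_A$ is a function of $(U,m)$, and $x_B$ is a function of $(W,m)$.*

*In a causally well-posed HDG all these functions are causal.*

**Proof.** Begin the list with the digital signals in $Z$, each owned by its side. Then process the blocks in topological order. We maintain properties (1) and (3) for the digital nodes and the blocks already processed.

Let $S$ be the next block, and put $u_j=f_j(x_{pa(j)\setminus S},e_j)$ for $j\in S$. By induction, $u_{S\cap A}$ is a function of $U$ and the previous messages, and likewise for $B$. With $C=S\cap Z$ and $J=S\setminus Z$, the equations of $S$ give

$$x_J=(\mathrm{Id}-T_{JJ})^{-1}(u_J+T_{JC}x_C),\tag{2}$$

$$Mx_C=v:=u_C+T_{CJ}(\mathrm{Id}-T_{JJ})^{-1}u_J.$$

Here $M=\mathrm{Id}-T_{CC}-T_{CJ}(\mathrm{Id}-T_{JJ})^{-1}T_{JC}$. Its inverse is the $CC$ submatrix of $(\mathrm{Id}-T_{SS})^{-1}$.

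No edge starting in $J$ crosses between $A$ and $B$. Hence $v_{C\cap A}$ depends only on $u_{S\cap A}$, and $v_{C\cap B}$ only on $u_{S\cap B}$. Append these two processes as messages. Together they are equivalent to $x_C$, and (2) then gives each side its part of $x_J$. □

Let $O_r$ be the side that does not own $m_r$: it is $W$ if $A$ owns $m_r$, and $U$ otherwise. Under $P$, define

$$\iota_r=\bar I(m_r;O_r\mid m_{<r}),\qquad L=\sum_r\iota_r,\qquad K=h(d_A\mid e_A)+h(d_B\mid e_B).$$

The constant $K$ is finite because the digital alphabets are finite.

**Lemma 6 (Conservation law).** *Let $Q$ be a stationary law on solutions under which $(U,m)$ and $(W,m)$ have the same laws as under $P$. Then*

$$\bar I_Q(e_A;e_B)+K=L+\bar I_Q(U;W\mid m).\tag{3}$$

*In particular, $L\le K$.*

**Proof.** We expand $\bar I_Q(U;W)$ in two ways. By Lemma 5(2) and the chain rule,

$$\bar I_Q(U;W\mid m_{<r})=\iota_r+\bar I_Q(U;W\mid m_{\le r}).$$

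The term $\iota_r$ is the same as under $P$ because it involves only one side and the messages. Iterating over $r$ gives the right side of (3).

The chain rule also gives

$$\bar I_Q(U;W)=\bar I_Q(e_A;e_B)+\bar I_Q(e_A;d_B\mid e_B)+\bar I_Q(d_A;W\mid e_A).$$

By (W2), $h_Q(d_A,d_B\mid e_A,e_B)=0$. So the last two terms equal $h(d_B\mid e_B)$ and $h(d_A\mid e_A)$, which proves (3). Taking $Q=P$ gives $L\le K$. □

## 4. MAIN RESULTS

The first theorem concerns entire trajectories and needs no causality.

**Theorem 7.** *Consider a well-posed HDG with $\mathcal I_G(X,Z,Y)$, and let $V'=an(X\cup Y\cup Z)$.*

- *(a) If the noises satisfy (D), then $\mathcal I_P(X,Z,Y)$.*
- *(b) Without (D), it still holds that $x_X\perp x_Y\mid x_Z,\Pi(e_{V'})$.*

**Proof.** (a) Take two copies of the stationary solution on $V'$ that share $x_Z$ and are conditionally independent given it. Keep $(x_A,e_A)$ from the first copy and $(x_B,e_B)$ from the second. Call the resulting law $Q$.

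The law $Q$ is stationary, since conditioning on $x_Z$ commutes with the shift. It agrees with $P$ on $(x_{A\cup Z},e_A)$ and on $(x_{B\cup Z},e_B)$. Each equation involves only one of these two collections, so $Q$ is concentrated on solutions.

By construction, $U\perp W\mid m$ under $Q$. Lemma 6 therefore gives

$$\bar I_Q(e_A;e_B)=L-K\le0.$$

By (D), $\Pi(e_A)$ and $\Pi(e_B)$ are independent under $Q$. Lemma 3(2) shows that $e_A$ and $e_B$ are independent under $Q$. Thus $Q$ has the prescribed noise law, and (W1) forces $Q=P$. We conclude that

$$U\perp W\mid x_Z\quad\text{under }P.\tag{4}$$

The assertion follows from Lemma 5(3).

(b) Append two messages to the list: a process generating $\Pi(e_A)$, owned by $A$, and a process generating $\Pi(e_B)$, owned by $B$. Lemma 6 still holds, since its proof uses only property (2) of Lemma 5.

Glue the two copies over the enlarged list. The law of this list is preserved, so $\Pi(e_A)$ and $\Pi(e_B)$ are independent under $Q$ without any assumption. The argument of (a) now applies, and $\Pi(e_A)\vee\Pi(e_B)=\Pi(e_{V'})$ by Lemma 3(3). □

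The causal statement is stronger. Gluing over $x_Z(\le t)$ need not produce a stationary law, so we use a one-step form of the conservation law.

**Theorem 8.** *In a causally well-posed HDG whose noises satisfy (D),*

$$\mathcal I_G(X,Z,Y)\ \Rightarrow\ \mathcal I_{P^+}(X,Z,Y).$$

**Proof.** Put $U_t=(e_A,d_A(\le t))$ and $W_t=(e_B,d_B(\le t))$. These include the entire noise trajectories.

For a list $(m_1,\dots,m_r)$ satisfying the causal form of Lemma 5(2), let $\mathcal M_t$ be generated by its samples up to time $t$. Set $\mathcal C_q=(\mathcal M_0,m_{<q}(1))$ and

$$\gamma=H(d_A(1)\mid U_0,\mathcal M_0)+H(d_B(1)\mid W_0,\mathcal M_0),$$

$$\ell_q=I(m_q(1);O_{q,1}\mid\mathcal C_q),\qquad \Delta=\gamma-\sum_{q\le r}\ell_q.$$

Here $O_{q,1}$ is $W_1$ if $A$ owns $m_q$, and $U_1$ otherwise. Let $\Delta_r$ be the value of $\Delta$ for the first $r$ messages of Lemma 5. In particular, $\Delta_0=K$.

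*Step 1: if $\Delta_r$ is finite, then $\Delta_{r+1}\ge\Delta_r-\iota_{r+1}$.*

By symmetry, assume that $A$ owns $m_{r+1}$. Let $\mu$ be a finite-valued sample-by-sample quantization of $m_{r+1}$, and put $\mu^-=\mu(\le0)$. Unprimed symbols refer to the list $(m_1,\dots,m_r)$, and primed symbols to $(m_1,\dots,m_r,\mu)$.

Since $\mu^-$ is measurable with respect to $(U_0,\mathcal M_0)$,

$$\gamma-\gamma'=I(\mu^-;d_B(1)\mid W_0,\mathcal M_0).\tag{5}$$

For $q\le r$ we have

$$\ell_q+I(m_q(1);\mu^-\mid W_1,\mathcal C_q)=\ell_q'+I(m_q(1);\mu^-\mid\mathcal C_q).$$

Indeed, if $A$ owns $m_q$, both sides equal $I(m_q(1);W_1,\mu^-\mid\mathcal C_q)$. If $B$ owns $m_q$, the second term on the left vanishes, and both sides equal $I(m_q(1);U_1,\mu^-\mid\mathcal C_q)$. Summing over $q$ gives

$$\sum_{q\le r}\ell'_q-\sum_{q\le r}\ell_q=I(\mu^-;\mathcal M_1\mid W_1,\mathcal M_0)-I(\mu^-;\mathcal M_1\mid\mathcal M_0).\tag{6}$$

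The subtraction is legitimate. The sum of the $\ell_q$ is finite by assumption, and the two informations are finite by Lemma 4, applied to $(W_t,\mathcal M_t)$ and to $\mathcal M_t$. Finally,

$$\ell'_{r+1}=H(\mu(1)\mid\mu^-,\mathcal M_1)-H(\mu(1)\mid\mu^-,W_1,\mathcal M_1).\tag{7}$$

Adding (5)–(7) and using Lemma 4 twice, we obtain

$$\begin{aligned}
\Delta_r-\Delta'={}&\big[H(\mu(1)\mid\mu^-,\mathcal M_1)-I(\mu^-;\mathcal M_1\mid\mathcal M_0)\big]\\
&-\big[H(\mu(1)\mid\mu^-,W_1,\mathcal M_1)-I(\mu^-;W_1,\mathcal M_1\mid W_0,\mathcal M_0)\big]\\
={}&h(\mu\mid m_{\le r})-h(\mu\mid W,m_{\le r})\ \le\ \iota_{r+1}.
\end{aligned}$$

Now refine the quantizers so that they generate $m_{r+1}$. Then $\gamma'$ converges to its value for the list $m_{\le r+1}$, and each $\ell'_q$ obeys (1). Hence $\Delta_{r+1}\ge\limsup\Delta'$, which proves Step 1.

All the $\iota_r$ are finite, because $L\le K$. By induction,

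$$\Delta_N\ge K-L\ge0.\tag{8}$$

*Step 2: gluing at time 1.*

From now on use the full list, so that $\mathcal M_t=\sigma(x_Z(\le t))$. Glue two copies as in Theorem 7, but over $\mathcal M_1$, and call the law $Q_1$. It agrees with $P$ on $(U_1,\mathcal M_1)$ and on $(W_1,\mathcal M_1)$. By causality it satisfies the equations for $t\le1$.

Under $Q_1$ we have $U_1\perp W_1\mid\mathcal M_1$. Revealing $m_1(1),\dots,m_N(1)$ in turn therefore gives

$$I_{Q_1}(U_1;W_1\mid\mathcal M_0)=\sum_q\ell_q.$$

By (W3), $d_A(1)$ and $d_B(1)$ are functions of $(U_0,W_0,\mathcal M_0)$ under $Q_1$. The second expansion in the proof of Lemma 6 then gives

$$I_{Q_1}(U_1;W_1\mid\mathcal M_0)=I_{Q_1}(U_0;W_0\mid\mathcal M_0)+\gamma.$$

Thus $I_{Q_1}(U_0;W_0\mid\mathcal M_0)=-\Delta_N$. By (8), $U_0\perp W_0\mid\mathcal M_0$ under $Q_1$.

*Step 3: a product of martingales.*

Let $f$ and $g$ be bounded and measurable with respect to $U_0$ and $W_0$, respectively. Under $P$, put $f_t=\mathbf E[f\mid\mathcal M_t]$ and $g_t=\mathbf E[g\mid\mathcal M_t]$. Step 2 says that $\mathbf E[f_1g_1\mid\mathcal M_0]=f_0g_0$.

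For $t\ge0$ we have $U_0\subseteq U_t$ and $W_0\subseteq W_t$. By stationarity, the same identity therefore holds from $t$ to $t+1$. So $(f_tg_t)_{t\ge0}$ is a bounded martingale. Its limit is $\mathbf E[f\mid x_Z]\,\mathbf E[g\mid x_Z]$, which equals $\mathbf E[fg\mid x_Z]$ by (4).

Consequently $f_0g_0=\mathbf E[fg\mid\mathcal M_0]$, that is, $U_0\perp W_0\mid\mathcal M_0$ under $P$. The causal form of Lemma 5(3) completes the proof. □

Gaussian processes with rational spectra are purely non-deterministic, and for them conditional expectations are Wiener estimates. Theorems 7 and 8 thus contain the two Wiener separation theorems of Materassi and Salapaka (2014), under the invertibility conditions of Definitions 2 and 4.

The last theorem shows that, for jointly ergodic noises, no condition weaker than (D) suffices.

**Theorem 9.** *Let $e_1,\dots,e_n$ be independent stationary processes that are jointly ergodic. Consider the HDGs that have these noises at $n$ nodes and constant noises at any further nodes. The following are equivalent.*

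1. *The noises satisfy (D).*
2. *In every such well-posed HDG, $\mathcal I_G$ implies $\mathcal I_P$.*
3. *In every such causally well-posed HDG, $\mathcal I_G$ implies $\mathcal I_{P^+}$.*

**Proof.** Theorems 7 and 8 show that (1) implies (2) and (3). Suppose that (D) fails. It suffices to build a causally well-posed HDG in which some d-separation fails to give $\mathcal I_P$.

Disjointness passes to factors, so (D) fails for a partition $A\cup B=\{1,\dots,n\}$. By (E2), choose finite factors $\alpha$ and $\beta$ generating $\Pi(e_A)$ and $\Pi(e_B)$. By (E1), they can be taken to be causal functions of $e_A$ and $e_B$.

Let $\rho$ be the law of $(\alpha,\beta)$. It is a product law and it is ergodic. By assumption there is another stationary coupling $\eta\ne\rho$ of the same marginals. Passing to an ergodic component, we may take $\eta$ ergodic.

*Step 1: a symmetric coupling.*

Let $w=(\alpha,\beta')$ and $w'=(\alpha',\beta)$ be two copies of $\eta$, conditionally independent over their largest distal factor $\mathcal D$. Their joint law $\kappa$ is invariant under the exchange $w\leftrightarrow w'$. It is ergodic by (E3). For bounded $f$ and $g$, (E3) and (E4) give

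$$\mathbf E_\kappa[f(\alpha)g(\beta)]=\mathbf E_\eta\big[\mathbf E[f\mid\mathcal D]\,g\big]=\mathbf E_\eta\big[\mathbf E[f\mid\mathcal D(\alpha)]\,g\big]=\mathbf E[f]\,\mathbf E[g].$$

So the crossed pair $(\alpha,\beta)$ has law $\rho$, as the notation suggests.

The invariant event $\{\alpha=\alpha'\}$ has probability zero or one. Probability one would give $(\alpha,\beta)$ the law $\eta$. Hence $\alpha\ne\alpha'$ almost surely, and similarly $\beta\ne\beta'$.

*Step 2: encoding the unordered pair.*

Let $s$ be the last time before $t$ at which $w$ and $w'$ differ. It exists almost surely, by recurrence. Define

$$\zeta(t)=\big\{(w(s),w(t)),\ (w'(s),w'(t))\big\}.\tag{9}$$

This finite-valued process records the values at each time and how they are matched at consecutive disagreements. It therefore carries exactly the unordered pair of trajectories $\{w,w'\}$, which is the symmetric factor familiar from the theory of joinings.

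Given $\zeta$, the two orders are equally likely. They yield different values of $\alpha$ and different values of $\beta$. Thus

$$\alpha\not\perp\beta\mid\zeta.\tag{10}$$

Also $h(\zeta)=0$, because $\zeta$ is a factor of a coupling of zero-entropy processes. So $\zeta(t)=\varphi(\zeta(<t))$ almost surely, for some Borel $\varphi$. Embed the alphabet of $\zeta$ in $\mathbb Z/p\mathbb Z$ with $p\ge3$.

*Step 3: the network.*

Call a sequence *generic* for a stationary law if its word frequencies on $[-k,0]$ converge to their probabilities as $k\to\infty$. This property is shift-invariant and can be read from any left half-line. An ergodic law is concentrated on its generic sequences, and it is the only stationary law concentrated on them.

Put $x_j=e_j$ for $j\le n$. Add two noise-free digital nodes $z_1\rightleftarrows z_2$, with edges from $A$ to $z_1$ and from $B$ to $z_2$. Their equations are

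$$z_1(t)=z_2(t)+\varepsilon_1(t),\qquad z_2(t)=z_1(t)+\varepsilon_2(t)\pmod p,\tag{11}$$

where $\varepsilon_1,\varepsilon_2\in\{0,1\}$ are defined as follows:

- $\varepsilon_1(t)=0$ exactly when $(\alpha(x_A),z_2)$ is generic for the $\kappa$-law of $(\alpha,\zeta)$ and $z_2(t)=\varphi(z_2(<t))$;
- $\varepsilon_2(t)=0$ exactly when $(\beta(x_B),z_1)$ is generic for the $\kappa$-law of $(\beta,\zeta)$.

These links are causal. Since $p\ge3$, equations (11) hold exactly when $z_1=z_2$ and $\varepsilon_1=\varepsilon_2=0$. The recursion through $\varphi$ then gives (W2) and (W3).

*Step 4: verification of (W1).*

Only the whole network needs checking, since the other ancestral sets contain neither $z_1$ nor $z_2$. For existence, draw $e$, then draw $\zeta$ from its $\kappa$-conditional law given $(\alpha,\beta)$, and set $z_1=z_2=\zeta$. Both tests are passed almost surely, by ergodicity of $\kappa$.

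For uniqueness, take any stationary solution with the prescribed noise law, and write $\zeta=z_1=z_2$. By genericity, $(\alpha,\zeta)$ and $(\beta,\zeta)$ have their $\kappa$-laws. So $\zeta$ encodes a pair, exactly one member of which has first component $\alpha$. Call that member $w$ and the other $w'$. Then $(w,w')$ has law $\kappa$, and $\beta$ is the second component of $w$ or of $w'$.

In the first case $(\alpha,\beta)=w$ is generic for $\eta$. This has probability zero, because $(\alpha,\beta)$ is generic for $\rho\ne\eta$. Hence $(\alpha,\beta,\zeta)$ has its $\kappa$-law. By Lemma 3(3), $\zeta\perp e\mid\alpha,\beta$, so the whole law is determined.

The network is therefore causally well-posed. The set $\{z_1,z_2\}$ d-separates $A$ from $B$, while (10) shows that $x_A\not\perp x_B\mid z_1,z_2$. □

For example, two independent copies of a non-constant mixing process with zero entropy violate (D). Mixing of the noises therefore does not make d-separation valid.

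The converse uses the full generality of Definitions 2 and 3. Its links are only measurable and have infinite memory, and its solution is unique in law but need not be a function of the noise.

## 5. APPLICATIONS AND EXAMPLES

### 5.1 Feedback through an unobserved relay

Let $x=e_x$, $y=e_y$ and

$$z_1=T_1z_2+T_2x+e_1,\qquad q(t)=\operatorname{sign}\big(z_1(t-1)+e_q(t)\big),\qquad z_2=T_3q+T_4y+e_2.$$

Here $T_i\in\mathcal F^+$, and the noises are Gaussian with rational spectra, that of $e_q$ being nonzero. We check that this network is causally well-posed for every loop gain.

The delay gives (W3), and hence (W2). Eliminating $z_1$ and $z_2$ yields

$$q(t)=\operatorname{sign}\Big(\sum_{k\ge1}c_kq(t-k)+v(t)\Big),$$

where $c_k$ decays exponentially and $v$ is an ergodic Gaussian process with innovation variance $\sigma^2>0$. Put $r_n=\sum_{k>n}|c_k|$.

Run this recursion from time $\tau$ with zero initial past. Call $\tau$ *good* if the argument of the sign at time $\tau+n$ exceeds $r_n$ in modulus for all $n\ge0$. From a good time on, the output is the same for every past with values in $[-1,1]$.

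Conditioning successively on the past of $v$ shows that a time is good with probability at least $\prod_n\Pr(\sigma|\nu|>r_n)>0$, where $\nu$ is standard normal. By ergodicity, good times occur arbitrarily far in the past. So there is almost surely exactly one solution, which proves (W1).

Since $\mathcal I_G(x,\{z_1,z_2\},y)$, Theorems 7 and 8 apply. Given $z_1$ and $z_2$, measuring $y$ improves neither the optimal nonlinear filter nor the optimal smoother of $x$.

### 5.2 Binary signals and unique solvability do not suffice

Condition (D) cannot be omitted even when every input has exactly one solution. To see this, we encode a variant of the example of Spirtes (1995) in binary sequences.

Let $a,b$ be fair bits, $\nu,\nu'$ standard normal and $\theta,\theta'$ uniform on $[0,1)$, all independent. For irrational $\omega$, take the source nodes

$$x(t)=(a,\nu,\theta+t\omega\bmod1),\qquad y(t)=(b,\nu',\theta'+t\omega\bmod1).$$

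Let $\Phi$ and $\phi$ be the normal distribution function and density, and put $\mathrm{Enc}_\theta(\xi)(t)=\mathbf 1\{\theta+t\omega\bmod1<\Phi(\xi)\}$. Let $\mathrm{Dec}$ recover $\xi$ from the frequency of ones, with value $0$ when this is impossible. Set

$$z_1=\mathrm{Enc}_\theta\big(\tfrac a2\mathrm{Dec}(z_2)+\nu\big),\qquad z_2=\mathrm{Enc}_{\theta'}\big(\tfrac b2\mathrm{Dec}(z_1)+\nu'\big),$$

with zero output when the source trajectory is not of the displayed form.

Every input has exactly one solution, and $\mathcal I_G(x,\{z_1,z_2\},y)$ holds. Write $\xi_i=\mathrm{Dec}(z_i)$. The conditional law of $(a,b)$ given $(z_1,z_2)$ is proportional to

$$(1-ab/4)\,\phi(\xi_1-a\xi_2/2)\,\phi(\xi_2-b\xi_1/2),$$

which does not factorize.

### 5.3 Both parts of well-posedness are needed

Let $u$ be a fair coin sequence, and let $x(t)=x(t-1)+u(t)$ and $y(t)=y(t-1)+u(t)$ modulo 2. This network, in the spirit of Neal (2000), satisfies (W2) but not (W1). Its stationary solution with $x=y$ violates $x\perp y\mid u$.

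Next, let $x,y$ be independent fair coin sequences. Use equations (11) with the tests "$z_2$ is the code (9) of a pair containing $x$" and "$z_1$ is the code of a pair containing $y$". Almost surely the only solution is the code of $\{x,y\}$, so (W1) holds. Yet $x$ and $y$ are dependent given this code. Here (W2) fails on the null set of inputs $\{x=y\}$.

### 5.4 A delay does not replace a finite alphabet in Theorem 8

Let $x,y$ be independent standard Gaussian white noises, and let

$$z_1(t)=x(t)-4x(t-2)+2z_2(t-1),\qquad z_2(t)=y(t)-4y(t-2)+2z_1(t-1).$$

The only subexponential solution is $z_1(t)=x(t)+2y(t-1)$ and $z_2(t)=y(t)+2x(t-1)$. If the real-valued nodes $z_1,z_2$ were admitted as digital, Definition 4 would be satisfied.

However, the variable $\sum_{k\ge0}4^{-k}\big(x(-2k)-\tfrac12y(-2k-1)\big)$ is orthogonal to $z_1(\le0)$ and $z_2(\le0)$, and it is correlated with $x(0)$. So these pasts do not determine $x(0)$. Together with $y(-1)$ they do determine it, and $\mathcal I_{P^+}(x,\{z_1,z_2\},y)$ fails.

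## 6. CONCLUSIONS

In well-posed networks of stationary processes, one finite-alphabet signal in each nonlinear loop is enough for d-separation to imply conditional independence, provided that the deterministic parts of the noises are disjoint. Under causal well-posedness the conclusion covers filtering as well as smoothing. For jointly ergodic noises, this disjointness is necessary and sufficient for the criterion to hold throughout the class. When it fails, independence of entire trajectories is recovered by conditioning also on the deterministic parts.
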